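# A non-monotone trust-region filter algorithm without Lipschitz derivatives or constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-monotone trust-region SQP-filter algorithm of Gould and Toint (2003) is shown to cycle on a regular problem, and a corrected version is analyzed for bounded Hessian approximations. For bounded iterates, and under their assumption on the normal step, this version either fails in restoration or reaches the asymptotic KKT conditions along a subsequence. The problem functions need only be continuously differentiable, and certain non-differentiable ones are allowed. If restoration steps are at most proportional to the constraint violation, all limit points satisfy these conditions.

A second version needs no assumption on the normal or restoration steps and no constraint qualification. If the objective is bounded below and the gradients are bounded and $\nu$-Hölder continuous, it finds an unscaled $\epsilon$-KKT point, or a certificate of local infeasibility with tolerance $\sigma$, in $O((\sigma+\theta_0)(\sigma\epsilon)^{-(1+\nu)/\nu})$ evaluations. Here $\theta_0$ is the initial violation, and $\nu$ need not be known. For $\epsilon\le\sigma\le\frac12$ and $\theta_0\le\frac12$, no deterministic first-order method has a better dimension-free order.

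## 1 Introduction

We are concerned with the possibly nonconvex problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0, \tag{1.1}$$

where $x\in\mathbb R^n$ and the index sets $\mathcal E$ and $\mathcal I$ are finite. We ask how little smoothness and regularity a filter method needs in order to solve it.

Filter methods were proposed by Fletcher and Leyffer (2002). Fletcher, Gould, Leyffer, Toint and Wächter (2002) proved convergence of a trust-region sequential quadratic programming (SQP) version. Gould and Toint (2003) replaced its acceptance test by a non-monotone test on the area dominated by the filter. Their Theorem 3.15 asserts that some limit point is first-order critical unless restoration fails. It assumes twice continuously differentiable functions, bounded iterates and Hessian approximations, and normal steps of the order of the constraint violation.

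Later work obtained criticality of all limit points for a modified filter (Gonzaga, Karas and Vanti, 2003) and fast local convergence (Ulbrich, 2004; Shen, Leyffer and Fletcher, 2012). The analyses of SQP-filter methods known to us all use at least Lipschitz continuous derivatives. Nonsmooth convex problems have been treated by adding a bundle (Karas, Ribeiro, Sagastizábal and Solodov, 2009).

More is known for other methods. Augmented Lagrangian methods reach asymptotic KKT points or critical points of the violation without a constraint qualification (Birgin and Martínez, 2014). SQP methods with merit functions can handle upper-$C^2$ objectives (Wang and Petra, 2023) and noise (Oztoprak and Byrd, 2026). For Lipschitz gradients, $O(\epsilon^{-2})$ iteration bounds hold under regularity conditions on the constraints (Bellavia, Gratton, Morini and Toint, 2026; Li and Milz, 2026). Without such conditions, Facchinei, Kungurtsev, Lampariello and Scutari (2021) bound the work needed for a notion of stationarity that admits Fritz John points. Birgin, Gardenghi, Martínez, Santos and Toint (2016) treat unscaled KKT conditions. Their first-order bounds range from $O(\epsilon^{-3})$ to $O(\epsilon^{-5})$, depending on the infeasibility test. Methods that adapt to an unknown Hölder exponent are available for convex feasible sets (Nesterov, 2015; Cartis, Gould and Toint, 2019). Wang, Zhang and Zhang (2025) treat Hölder gradients in constrained problems by convex majorization.

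Our purpose is to correct the theorem of Gould and Toint and to remove its smoothness and regularity hypotheses. Some change to the algorithm is unavoidable, because the theorem is false as stated (Section 2.3.2). Section 3 replaces second derivatives by a one-sided bound on the linearization error. The iteration bound proved there uses this error at a single step length, so it also covers sufficiently small noise of unknown size. Section 4 removes the assumption on the normal step and bounds all evaluations, restoration included, for any modulus of continuity of the derivatives. Section 5 shows that this bound is optimal among deterministic methods for every Hölder exponent, in the range of tolerances given in the abstract.

The main tool is that the area of the filter bounds the *sum* of the violations at which the filter is updated. This sum controls the total increase of the objective.

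## 2 A Corrected Non-monotone Filter Algorithm

One *evaluation* at $x$ returns $f(x)$, $c(x)$, a vector $g(x)$ and a matrix $A(x)$ with rows $a_i(x)^T$. For smooth problems, $g$ is the gradient of $f$ and $A$ is the Jacobian of $c$. A subscript $k$ denotes evaluation at the iterate $x_k$, and $\|\cdot\|$ is the Euclidean norm. The constraint violation is $\theta(x)=v(c(x))$, where

$$v(w)=\max\Big[0,\ \max_{i\in\mathcal E}|w_i|,\ \max_{i\in\mathcal I}(-w_i)\Big]=\max_{y\in Y}\,-\langle y,w\rangle,\qquad Y=\{y:\|y\|_1\le1,\ y_{\mathcal I}\ge0\}. \tag{2.1}$$

The function $v$ is convex and subadditive.

### 2.1 The normal and tangential steps

Let $\Delta_k$ be the trust-region radius, and let $m_k(s)=f_k+\langle g_k,s\rangle+\frac12\langle s,H_ks\rangle$ with $H_k$ symmetric. A normal step is a vector $n_k$ such that $v(c_k+A_kn_k)=0$. Until Section 4 we keep the assumption of Gould and Toint that, for some $\kappa_{\rm usc},\delta_n>0$,

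$$n_k\text{ exists and }\|n_k\|\le\kappa_{\rm usc}\theta_k\quad\text{whenever }\theta_k\le\delta_n. \tag{2.2}$$

Iteration $k$ is *compatible* if a normal step is found with $\|n_k\|\le\kappa_\Delta\Delta_k$. The other iterations form the set $\mathcal R$. At a compatible iteration we define

$$\chi_k=-\min\{\langle g_k+H_kn_k,t\rangle:\ v(c_k+A_k(n_k+t))=0,\ \|t\|\le1\} \tag{2.3}$$

and compute a step $s_k=n_k+t_k$ with $v(c_k+A_ks_k)=0$, $\|s_k\|\le\Delta_k$ and

$$m_k(n_k)-m_k(s_k)\ge\kappa_{\rm tmd}\,\chi_k\min\Big[\frac{\chi_k}{1+\|H_k\|},\Delta_k,1\Big]. \tag{2.4}$$

If $\kappa_{\rm tmd}\le\frac12(1-\kappa_\Delta)$, a multiple of a minimizer in (2.3) is a suitable $t_k$.

We call $k$ a *$\theta$-iteration* if $k\in\mathcal R$ or $m_k(0)-m_k(s_k)<\kappa_\theta\theta_k$, and an *$f$-iteration* otherwise. The expected progress is

$$\pi_k=\begin{cases}\kappa_\theta\theta_k&\text{at a $\theta$-iteration},\\ m_k(0)-m_k(s_k)&\text{at an $f$-iteration}.\end{cases}$$

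Thus $\pi_k\ge\kappa_\theta\theta_k$ always, and $\pi_k\ge m_k(0)-m_k(s_k)$ for $k\notin\mathcal R$.

### 2.2 Restoration

If $k\in\mathcal R$, a restoration procedure reduces $\theta$ until it finds a point $x_k+r_k$ that is acceptable in the sense of Section 2.3.3. It may fail, typically by approaching an infeasible critical point of $\theta$. We say that restoration is *local* if, for some $\kappa_r>0$,

$$\|r_k\|\le\kappa_r\theta_k\quad\text{for all }k\in\mathcal R. \tag{2.5}$$

This property is assumed only where stated. A local procedure is given in Section 4.

### 2.3 The filter and its area

#### 2.3.1 Contributions and updates

These definitions are due to Gould and Toint. A filter $\mathcal F$ is a finite set of pairs $(\theta,\phi)$ of violations and objective values. Its dominated region $\mathcal D(\mathcal F)$ consists of the pairs that strictly exceed some member of $\mathcal F$ in both coordinates. The extreme coordinates in $\mathcal F$ are written $\theta^{\mathcal F}_{\min}$, $\theta^{\mathcal F}_{\max}$, $f^{\mathcal F}_{\min}$ and $f^{\mathcal F}_{\max}$.

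Given $z=(\theta,\phi)$, let $\mathcal P$ be the set of members of $\mathcal F$ that dominate $z$. The updated filter is

$$\mathcal F\oplus z=\begin{cases}\mathcal F\cup\{z\}&\text{if }\mathcal P=\emptyset,\\ (\mathcal F\setminus\mathcal P)\cup\{(\theta^{\mathcal P}_{\min},\phi),(\theta,f^{\mathcal P}_{\min})\}&\text{otherwise.}\end{cases}$$

The contribution of $z$ to an empty filter is $\alpha(z,\emptyset)=\kappa_F^2$. Otherwise $\alpha(z,\mathcal F)$ equals

$$\begin{cases}-\operatorname{area}\big(\mathcal D(\mathcal F)\cap[\theta^{\mathcal P}_{\min},\theta]\times[f^{\mathcal P}_{\min},\phi]\big)&\text{if }\mathcal P\neq\emptyset,\\ \kappa_F(\theta^{\mathcal F}_{\min}-\theta)&\text{if }\theta<\theta^{\mathcal F}_{\min},\ \phi>f^{\mathcal F}_{\max},\\ \kappa_F(f^{\mathcal F}_{\min}-\phi)&\text{if }\theta>\theta^{\mathcal F}_{\max},\ \phi<f^{\mathcal F}_{\min},\\ \operatorname{area}\big([\theta,\theta^{\mathcal F}_{\max}+\kappa_F]\times[\phi,f^{\mathcal F}_{\max}+\kappa_F]\setminus\mathcal D(\mathcal F)\big)&\text{otherwise.}\end{cases} \tag{2.6}$$

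We write $\mathcal S$ for the set of successful iterations, at which the trial point $x_k^+$ becomes $x_{k+1}$. The successful $\theta$-iterations form the set $\mathcal U$. At these iterations the filter $\mathcal F_k$ is updated with the pair of $x_k$.

#### 2.3.2 The original test can cycle

Let $\alpha_k$ be the contribution of $(\theta(x_k^+),f(x_k^+))$ to $\mathcal F_k$, and let $p(j)$ be the iteration that produced $x_j$. Gould and Toint accept $x_k^+$ if $\alpha_k\ge\gamma_F\theta(x_k^+)^2$, or if

$$\sum_{j\in\mathcal U,\ r(k)<j\le k}\alpha_{p(j)}+\alpha_k\ \ge\ \gamma_F\Big[\sum_{j\in\mathcal U,\ r(k)<j\le k}\theta_j^2+\theta(x_k^+)^2\Big], \tag{2.7}$$

where $\gamma_F\in(0,1)$ and $r(k)$ is a reference iteration. However, $\alpha_k$ is computed before the pair of $x_k$ enters the filter, so a loss of area can go unrecorded.

To see the effect, put $\beta=\kappa_F/7$ and $M=49\beta$. Take one variable and one equality constraint. Choose smooth $f$ and $c$, with $c'$ bounded below by a positive constant, that interpolate the following data.

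| $x$ | $c$ | $c'$ | $f$ | $f'$ | pair |
|---|---|---|---|---|---|
| $-1$ | $-2\beta$ | $2\beta/3$ | $2M$ | $0$ | $z^0=(2\beta,2M)$ |
| $2$ | $3\beta$ | $3\beta$ | $0$ | $0$ | $z^1=(3\beta,0)$ |
| $1$ | $\beta$ | $\beta/2$ | $M$ | $0$ | $z^2=(\beta,M)$ |

Run their algorithm with $x_0=-1$, $H_k=0$, $r(k)=\max[0,k-4]$ and a constant radius large enough for compatibility. The steps are Newton steps for $c$, namely $-1\to2\to1\to-1$. The model decrease is zero, so every iteration is a $\theta$-iteration, at which their algorithm applies no test other than acceptability.

The first two steps pass the monotone test, since $\alpha_0=\kappa_F^2=49\beta^2$ and $\alpha_1\ge\beta M=49\beta^2$. We then have $\mathcal F_2=\{z^0,z^1\}$. As long as steps are accepted, $\mathcal F_3=\mathcal F_2\cup\{z^2\}$ and

$$\mathcal F_4=\mathcal F_5=\mathcal F_2\cup\{(\beta,2M),(2\beta,M)\},\qquad\mathcal F_6=\mathcal F_4\cup\{z^2\},\qquad\mathcal F_7=\mathcal F_4.$$

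No trial pair is dominated by the filter against which it is tested, so $\alpha_k\ge0$ for all $k$. If $k\equiv1\pmod 3$, the trial pair is $z^2$ and the rectangle $(\beta,2\beta)\times(M,2M)$ is undominated, so $\alpha_k\ge49\beta^2$. Discarding redundant pairs would change neither fact.

For $k\ge2$, the left side of (2.7) contains $\alpha_{r(k)},\dots,\alpha_{k-2}$ and is therefore at least $49\beta^2$. The right side is at most $45\beta^2$. Every step is thus accepted. All hypotheses of their Theorem 3.15 hold and restoration is never called, yet no limit point is feasible. The step of their proof that fails is their Lemma 3.3.

#### 2.3.3 A corrected test

Fix $\theta_{\rm up}>0$ with $\theta_{\rm up}\ge\theta(x_0)$, and fix $f_{\rm up}\ge f(x_0)$. We represent $x$ by the pair $z(x)=(\theta(x),\min[f(x),f_{\rm up}])$. As in Fletcher et al. (2002), the current iterate takes part in the test. We set

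$$\mathcal G_k=\mathcal F_k\oplus z_k\ \text{ at a $\theta$-iteration},\qquad \mathcal G_k=\mathcal F_k\ \text{ at an $f$-iteration}.$$

Let $\mathcal U_k$ consist of the $j\in\mathcal U$ with $j<k$, together with $k$ if it is a $\theta$-iteration. Put $b_j=\alpha(z_j,\mathcal F_j)-\gamma_F\theta_j$. A point $x$ is *acceptable at iteration $k$* if $\theta(x)\le\theta_{\rm up}$ and

$$\sum_{j\in\mathcal U_k,\ j>r}b_j+\alpha(z(x),\mathcal G_k)\ge\gamma_F\theta(x) \tag{2.8}$$

holds for $r=k$ or for $r=r(k)$. The reference $r(k)\in\{-1,\dots,k\}$ is arbitrary, and dominated points may still be accepted. Gould and Toint remark that forcing terms other than $\theta^2$ may be used. Our bounds rely on the linear one.

### 2.4 The algorithm

**Algorithm 2.1**

- **Step 0: Initialization.** Choose $x_0$, $H_0$, $\theta_{\rm up}$, $f_{\rm up}$, $\kappa_F>0$, $\Delta_{\max}\ge1$ and $\Delta_0\in(0,\Delta_{\max}]$. Choose $0<\gamma_0\le\gamma_1<1\le\gamma_2$ and $\eta,\gamma_F,\kappa_\theta,\kappa_\Delta,\kappa_{\rm tmd}\in(0,1)$. Set $\mathcal F_0=\emptyset$ and $k=0$.
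- **Step 1: Normal step.** Try to compute $n_k$. If $k\in\mathcal R$, obtain an acceptable $x_k^+=x_k+r_k$ by restoration and go to Step 4. Stop if restoration fails.
- **Step 2: Tangential step.** If $\theta_k=\chi_k=0$, stop. Otherwise compute $s_k$ and set $x_k^+=x_k+s_k$.
- **Step 3: Tests.** Go to Step 4 if $x_k^+$ is acceptable and
$$f(x_k^+)-m_k(s_k)\le(1-\eta)\pi_k. \tag{2.9}$$
Otherwise keep the iterate and the filter, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$, and go to Step 5.
- **Step 4: Successful iteration.** Set $x_{k+1}=x_k^+$ and $\mathcal F_{k+1}=\mathcal G_k$. Choose $\Delta_{k+1}\in[\Delta_k,\min(\gamma_2\Delta_k,\Delta_{\max})]$.
- **Step 5: New model.** Choose $H_{k+1}$, increase $k$ by one and return to Step 1.

At an $f$-iteration, (2.9) is the usual ratio test. Unlike the original method, we also impose it at compatible $\theta$-iterations. The remaining changes are that the compatibility and switching tests are linear, that the radius is capped and never decreases after a success, and that a restored point need not be compatible.

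## 3 Convergence to Critical Points

We use the following assumptions, in which

$$e(\delta)=\sup_{\substack{x,\,x+s\in X\\ \|s\|\le\delta}}\max\Big[f(x+s)-f(x)-\langle g(x),s\rangle,\ \ v\big(c(x+s)-c(x)-A(x)s\big)\Big].$$

**AS1:** $e(\delta)/\delta\to0$ as $\delta\downarrow0$.

**AS2:** $1+\|H_k\|\le\kappa_H$ for all $k$.

**AS3:** the iterates and trial points lie in a closed convex set $X$ on which $f\ge f_{\rm low}$, $\|g\|\le\kappa_g$ and $\|a_i\|\le\kappa_g$ for all $i$.

If the iterates are bounded and $f$ and $c$ are continuously differentiable, AS1 and AS3 hold on a large ball, by uniform continuity of the derivatives. The hypotheses of Gould and Toint therefore imply ours.

Differentiability is not needed for $f$ or $c_{\mathcal I}$, because their errors are bounded on one side only. For example, let $f(x)=\min_pF(x,p)$, where $p$ ranges over a compact set and $F$ and $\nabla_xF$ are continuous. Let $g(x)=\nabla_xF(x,p)$ for a minimizing $p$. The inequality $f(x+s)\le F(x+s,p)$ gives the required bound on bounded sets. In the same way, each inequality constraint may be a maximum of such a family.

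We call $x\in X$ an *$\epsilon$-KKT point* if there is a $y$ with $y_{\mathcal I}\ge0$ such that

$$\theta(x)\le\epsilon,\qquad\|g(x)-A(x)^Ty\|\le\epsilon,\qquad\sum_{i\in\mathcal I}y_i\max[0,c_i(x)-\epsilon]\le\epsilon. \tag{3.1}$$

These conditions are not scaled by $\|y\|$. A point is *critical* if it is a limit of $\epsilon_j$-KKT points with $\epsilon_j\to0$.

For continuously differentiable problems, a critical point satisfies the asymptotic KKT conditions of Andreani, Haeser and Martínez (2011). It is therefore a KKT point under the cone-continuity property, and in particular under the Mangasarian–Fromovitz or constant rank condition (Andreani, Martínez, Ramos and Silva, 2016). Some qualification is needed for this last step, since the problem $\min\{x:x^3\ge0\}$ has no KKT point.

For $\epsilon\in(0,1]$, we say that *iteration $k$ is $\epsilon$-critical* if $k\notin\mathcal R$, $\chi_k\le\epsilon$ and $\theta_k\le\epsilon^2$.

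In Lemmas 3.1–3.7, Algorithm 2.1 is applied to (1.1), and AS2, AS3 and (2.2) hold. Numbered constants depend only on $\kappa_g$, $\kappa_H$, $\kappa_{\rm usc}$, $\delta_n$, $\kappa_r$ and the scalar parameters of Step 0 other than $f_{\rm up}$.

Put $\kappa_n=\max[\kappa_{\rm usc},\Delta_{\max}/\delta_n]$. Treating the cases $\theta_k\le\delta_n$ and $\theta_k>\delta_n$ separately, we find that

$$\|n_k\|\le\kappa_n\theta_k\ \text{ if }k\notin\mathcal R,\qquad\kappa_\Delta\Delta_k\le\kappa_n\theta_k\ \text{ if }k\in\mathcal R. \tag{3.2}$$

**Lemma 3.1.** *If $k\notin\mathcal R$, there is a $y$ with $y_{\mathcal I}\ge0$ such that*

$$\|g_k+H_kn_k-A_k^Ty\|+\sum_{i\in\mathcal I}y_i[c_k+A_kn_k]_i=\chi_k. \tag{3.3}$$

*If iteration $k$ is $\epsilon$-critical, then $x_k$ is a $(1+\kappa_n\kappa_H+\kappa_n\kappa_g)\epsilon$-KKT point.*

**Proof.** The constraints in (2.3), other than the ball, are affine. They hold at $t=0$, which is interior to the ball. We may therefore dualize them with no gap and with the dual optimum attained (Rockafellar, 1970, Theorem 28.2). This gives (3.3). All terms in (3.3) are nonnegative, and $[c_k+A_kn_k]_i\ge c_i(x_k)-\kappa_g\|n_k\|$. The second claim now follows from $\|n_k\|\le\kappa_n\epsilon^2$. □

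**Lemma 3.2.** *If $\delta>0$ and $e(\delta)\le\delta$, then*

$$f(x')-f(x)\le(\kappa_g+1)\|x'-x\|+\delta\quad\text{for all }x,x'\in X.$$

*Under AS1, $f$ and $c$ are Lipschitz continuous on $X$.*

**Proof.** Divide the segment into $N=\lceil\|x'-x\|/\delta\rceil$ equal parts. The increase of $f$ is at most $\kappa_g\|x'-x\|+Ne(\delta)$, which gives the inequality. The same argument applies to each $-c_i$. Under AS1, let $\delta\downarrow0$ and exchange $x$ and $x'$. □

We next establish the two properties of the filter on which the analysis rests. We use the convention $\theta^\emptyset_{\min}=\min[\kappa_F,\theta_{\rm up}]$ and put $\kappa_a=\kappa_F/(\kappa_F+\gamma_F)$.

**Lemma 3.3.** *Every $x$ with $\theta(x)\le\kappa_a\theta_{\min}^{\mathcal G_k}$ is acceptable at iteration $k$. Moreover, for any choice of the references $r(k)$,*

$$\sum_{j\in\mathcal U}\theta_j\le\theta_{\rm up}+\frac{(\theta_{\rm up}+\kappa_F)(f_{\rm up}-f_{\rm low}+\kappa_F)}{\gamma_F}. \tag{3.4}$$

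**Proof.** For the first claim, $z(x)=(\theta,\phi)$ is undominated and $\theta\le\theta_{\rm up}$. We have $\alpha(z(x),\mathcal G_k)\ge\kappa_F(\theta^{\mathcal G_k}_{\min}-\theta)$. This is immediate for the empty filter and in the second case of (2.6). In the fourth case, the set being measured contains $(\theta,\theta^{\mathcal G_k}_{\min})\times[\phi,\phi+\kappa_F]$. The lower bound is at least $\gamma_F\theta$, so (2.8) holds with $r=k$.

Now let $V(\mathcal F)$ be the area of $\mathcal D(\mathcal F)$ within $W=[0,\theta_{\rm up}+\kappa_F]\times[f_{\rm low},f_{\rm up}+\kappa_F]$. All filter pairs lie in $[0,\theta_{\rm up}]\times[f_{\rm low},f_{\rm up}]$. We claim that each update with $z=(\theta,\phi)$ satisfies

$$V(\mathcal F\oplus z)-V(\mathcal F)\ge\alpha(z,\mathcal F). \tag{3.5}$$

If $z$ is undominated, the region gained is the undominated part of $W$ above and to the right of $z$. For an empty filter it contains a square of side $\kappa_F$. In the last three cases of (2.6) it contains, up to null sets, the rectangle $(\theta,\theta^{\mathcal F}_{\min})\times[\phi,\phi+\kappa_F]$, the rectangle $[\theta,\theta+\kappa_F]\times(\phi,f^{\mathcal F}_{\min})$, and the set being measured, respectively.

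If $z$ is dominated, a point dominated by $\mathcal P$ remains dominated whenever its first coordinate exceeds $\theta$ or its second exceeds $\phi$. The region lost thus lies in the set measured in the first case of (2.6). This proves (3.5).

Put $B_j=\sum_{i\in\mathcal U,\,i\le j}b_i$, with empty sums equal to zero. At the first element $j$ of $\mathcal U$, we have $B_j=\kappa_F^2-\gamma_F\theta_j\ge-\gamma_F\theta_{\rm up}$. For a later element $j$, let $p$ be the last successful iteration before $j$. Then $x_j=x_p^+$, $\mathcal F_j=\mathcal G_p$ and $\mathcal U_p=\{i\in\mathcal U:i<j\}$. The test (2.8) at iteration $p$ therefore says that $B_j\ge B_r$ for some $r<j$.

By induction, $B_j\ge-\gamma_F\theta_{\rm up}$ for all $j$. On the other hand, (3.5) shows that $\sum_{i\in\mathcal U,\,i\le j}\alpha(z_i,\mathcal F_i)\le\operatorname{area}(W)$. These two inequalities give (3.4). □

The expected progress cannot be small at an iteration that is not nearly critical, unless the radius is small.

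**Lemma 3.4.** *Every $\theta$-iteration has $\theta_k>0$. There is a $\kappa_1\in(0,1)$ such that*

$$\pi_k\ge\kappa_1\epsilon\min[\epsilon,\Delta_k] \tag{3.6}$$

*whenever iteration $k$ is not $\epsilon$-critical.*

**Proof.** If $\theta_k=0$, then $n_k=0$ by (2.2), and (2.4) makes $k$ an $f$-iteration.

Let $\kappa_m=(\kappa_g+\kappa_H\Delta_{\max})\kappa_n$. For $k\notin\mathcal R$, (3.2) gives $m_k(n_k)-m_k(0)\le\kappa_m\theta_k$, and hence

$$m_k(0)-m_k(s_k)\ge\kappa_{\rm tmd}\chi_k\min[\chi_k/\kappa_H,\Delta_k,1]-\kappa_m\theta_k. \tag{3.7}$$

There are three cases. If $k\in\mathcal R$, then $\pi_k\ge\kappa_\theta\kappa_\Delta\Delta_k/\kappa_n$ by (3.2). If $\theta_k>\epsilon^2$, then $\pi_k\ge\kappa_\theta\epsilon^2$. If $k\notin\mathcal R$ and $\chi_k>\epsilon$, then (3.7) gives

$$(1+\kappa_m/\kappa_\theta)\,\pi_k\ge(\kappa_{\rm tmd}/\kappa_H)\,\epsilon\min[\epsilon,\Delta_k].$$

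Each case yields (3.6) for a suitable constant. □

We now bound the radius from below. Define

$$\kappa_2=\min\Big[\Delta_0,\ \kappa_F,\ \theta_{\rm up},\ \frac{(1-\eta)\kappa_a\kappa_1\gamma_0}{4\kappa_H}\Big],$$

and call $\delta$ *admissible for $\epsilon$* if

$$0<\delta\le\kappa_2\epsilon\quad\text{and}\quad e(\delta)\le\kappa_2\epsilon\delta. \tag{3.8}$$

Under AS1, all sufficiently small $\delta$ are admissible. For an admissible $\delta$, the number $\tau=\kappa_a\kappa_1\gamma_0\epsilon\delta$ satisfies

$$4e(\delta)\le\tau\le\delta\le1. \tag{3.9}$$

**Lemma 3.5.** *Let $\delta$ be admissible for $\epsilon$. Suppose that $\delta\le\min[\Delta_{k_0},\theta_{\min}^{\mathcal F_{k_0}}]$, as is always true for $k_0=0$. If none of the iterations $k_0,\dots,k$ is $\epsilon$-critical, then*

$$\Delta_k\ge\gamma_0\delta,\qquad\pi_k\ge\kappa_1\gamma_0\epsilon\delta,$$

*and every $x$ with $\theta(x)\le\tau$ is acceptable at iteration $k$. If that iteration is completed, then also $\Delta_{k+1}\ge\gamma_0\delta$.*

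**Proof.** Assume inductively that $\Delta_j\ge\gamma_0\delta$ for $k_0\le j\le k$. Then $\pi_j\ge\kappa_1\gamma_0\epsilon\delta$ for these $j$, by (3.6). At a $\theta$-iteration we have $\theta_j\ge\pi_j$. An update introduces no first coordinate into the filter other than $\theta_j$ and those already present. Hence $\theta_{\min}^{\mathcal G_k}\ge\kappa_1\gamma_0\epsilon\delta$, and Lemma 3.3 gives the claim on acceptability.

If $k\in\mathcal R$ or $\Delta_k>\delta$, the rules for the radius give $\Delta_{k+1}\ge\gamma_0\delta$. Otherwise $\|s_k\|\le\delta$. Subadditivity of $v$ then gives $\theta(x_k^+)\le e(\delta)\le\tau$, so $x_k^+$ is acceptable. In addition,

$$f(x_k^+)-m_k(s_k)\le e(\delta)+\tfrac12\kappa_H\delta^2\le2\kappa_H\kappa_2\epsilon\delta\le(1-\eta)\pi_k.$$

The iteration is therefore successful, and $\Delta_{k+1}\ge\Delta_k\ge\gamma_0\delta$. □

With local restoration, the bound (3.4) pays for every increase of the objective. We write $D=1+f_{\rm up}-f_{\rm low}$.

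**Lemma 3.6.** *Suppose that (2.5) holds. Suppose also that, for each $k\in\mathcal R$ with $k\le K$, some $\delta\in(0,\Delta_k/\gamma_0]$ satisfies $e(\delta)\le\delta$. Then, for a constant $\kappa_3$,*

$$\sum_{k\in\mathcal S,\ k\le K}\pi_k\le\kappa_3D.$$

**Proof.** At a successful $f$-iteration, (2.9) gives $f_k-f_{k+1}\ge\eta\pi_k$. For $k\in\mathcal U\setminus\mathcal R$, (2.9) and (3.7) give $f_{k+1}-f_k\le(\kappa_m+\kappa_\theta)\theta_k$. For $k\in\mathcal U\cap\mathcal R$, Lemma 3.2, (2.5) and (3.2) give

$$f_{k+1}-f_k\le\Big[(\kappa_g+1)\kappa_r+\frac{\kappa_n}{\gamma_0\kappa_\Delta}\Big]\theta_k.$$

Let $\kappa$ be the larger of the two coefficients of $\theta_k$. Summation yields

$$\sum_{k\in\mathcal S,\ k\le K}\pi_k\le\frac{f_0-f_{\rm low}}{\eta}+\Big(\frac\kappa\eta+\kappa_\theta\Big)\sum_{k\in\mathcal U}\theta_k.$$

The result follows from (3.4) and $f_0\le f_{\rm up}$. □

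These lemmas combine to give our first main result.

**Theorem 3.7.** *Let Algorithm 2.1 be applied to (1.1), and let AS2, AS3 and (2.2) hold.*

*(i) Suppose that AS1 holds, that restoration never fails and that the algorithm does not stop in Step 2. Then, for each $\epsilon\in(0,1]$, infinitely many iterations are $\epsilon$-critical. If the iterates are bounded, one of their limit points is critical.*

*(ii) If in addition restoration is local, then $\theta_k\to0$ and every limit point is critical.*

*(iii) Suppose that restoration is local and that $\delta$ is admissible for $\epsilon$. Then, whether or not AS1 holds, at most $\kappa_4D/(\epsilon\delta)$ iterations are completed before an $\epsilon$-critical iteration occurs or restoration fails.*

**Proof.** (i) Suppose that no iteration $k\ge k_0$ is $\epsilon$-critical. Lemma 3.4 gives $\theta_{\min}^{\mathcal F_{k_0}}>0$, so AS1 provides a $\delta$ to which Lemma 3.5 applies. Thus $\Delta_k$ and $\pi_k$ are bounded away from zero for $k\ge k_0$. By (3.4), $\mathcal U$ is finite. Each later success reduces $f$ by at least a fixed amount, so $\mathcal S$ is finite too. But then $\Delta_k\to0$, a contradiction. The claim on limit points follows from Lemma 3.1.

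(ii) Under AS1, Lemma 3.6 applies for every $K$, so $\sum_{k\in\mathcal S}\pi_k<\infty$. If $\mathcal S$ is finite, the iterates are eventually constant, and feasible by (i). Otherwise $x_k=x_j$ for the first $j\in\mathcal S$ with $j\ge k$, and $\theta_k\le\pi_j/\kappa_\theta\to0$.

For the limit points we adapt a path-length argument from unconstrained trust-region theory (Conn, Gould and Toint, 2000, Section 6.4). Let $x_*$ be a limit point and let $\epsilon\in(0,1]$. Suppose that only finitely many $\epsilon$-critical iterations have $\|x_k-x_*\|\le2\epsilon$. For every large $k\in\mathcal S$ with $x_k$ in this ball, (2.5) and (3.6) give

$$\|x_{k+1}-x_k\|\le C\pi_k,\qquad C=\max\Big[\frac{\kappa_r}{\kappa_\theta},\frac{\Delta_{\max}}{\kappa_1\epsilon^2}\Big].$$

Choose $k$ large, with $\|x_k-x_*\|\le\epsilon$ and $C\sum_{j\in\mathcal S,\,j\ge k}\pi_j\le\epsilon$. By induction, all later iterates remain in the ball. This contradicts (i). Since $\epsilon$ is arbitrary, Lemma 3.1 shows that $x_*$ is critical.

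(iii) Suppose that the first $N$ iterations are completed, that none is $\epsilon$-critical, and that $N_s$ of them are successful. Lemmas 3.5 and 3.6 give

$$N_s\le\frac{\kappa_3D}{\kappa_1\gamma_0\epsilon\delta},\qquad\gamma_0\delta\le\Delta_N\le\Delta_0\gamma_2^{N_s}\gamma_1^{N-N_s}.$$

Taking logarithms, we obtain $(N-N_s)|\log\gamma_1|\le N_s\log\gamma_2+\Delta_0/(\gamma_0\delta)$. The bound follows. □

To illustrate (iii), suppose that the underlying functions have $\nu$-Hölder gradients with constant $L\ge1$. Suppose also that their values and gradients are returned with deterministic errors of at most $\xi_0$ and $\xi_1$. Then

$$e(\delta)\le L\delta^{1+\nu}+\xi_1\delta+2\xi_0.$$

Hence $\delta=(\kappa_2\epsilon/(3L))^{1/\nu}$ is admissible once $\epsilon$ exceeds a fixed multiple of $\xi_1+\xi_0^{\nu/(1+\nu)}$, and the bound in (iii) is $O(\epsilon^{-(1+\nu)/\nu})$. The algorithm uses none of $L$, $\nu$, $\xi_0$ and $\xi_1$. Criticality here refers to the computed data. The true Lagrangian gradient differs from the computed one by at most $\xi_1(1+\|y\|_1)$.

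## 4 Convergence without Regularity of the Constraints

Assumption (2.2) can fail on degenerate problems. For instance, the linearizations of $x^2=0$ and $x^4=0$ are inconsistent at every $x\ne0$. We now remove both (2.2) and (2.5).

For $\epsilon,\sigma\in(0,1]$, call $x$ *$(\epsilon,\sigma)$-infeasible* if some $y\in Y$ with $\|y\|_1=1$ satisfies

$$-\langle y,c(x)\rangle\ge\max[\tfrac12\epsilon,\ \theta(x)-\sigma]\quad\text{and}\quad\|A(x)^Ty\|\le\sigma. \tag{4.1}$$

Thus a normalized combination of the constraints is violated and has a small gradient. This is a maximum-norm counterpart of the scaled infeasibility test used by Birgin et al. (2016).

We shall apply Algorithm 2.1 to the relaxed and scaled problem

$$\text{minimize }f(x)\quad\text{subject to}\quad\frac{\frac12\epsilon+c_i(x)}{\sigma}\ge0\ \ (i\in\mathcal E\cup\mathcal I),\qquad\frac{\frac12\epsilon-c_i(x)}{\sigma}\ge0\ \ (i\in\mathcal E). \tag{4.2}$$

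Hats denote quantities for (4.2). Its violation and linearized violation are

$$\hat\theta(x)=\frac{\max[0,\theta(x)-\frac12\epsilon]}{\sigma},\qquad\hat\ell_x(s)=\frac{\max[0,v(c(x)+A(x)s)-\frac12\epsilon]}{\sigma},$$

and $\hat e(\delta)\le e(\delta)/\sigma$. Let $R(x)=\min[1,\hat\theta(x)]$, and let $d(x)$ minimize $v(c(x)+A(x)d)$ subject to $\|d\|\le R(x)$.

**Lemma 4.1.** *If $x$ is not $(\epsilon,\sigma)$-infeasible, then*

$$\hat\ell_x(d(x))\le\hat\theta(x)-R(x). \tag{4.3}$$

**Proof.** We omit the argument $x$. If (4.3) fails, then $R>0$ and

$$v(c+Ad)>\theta-\sigma R=\max[\tfrac12\epsilon,\theta-\sigma].$$

By (2.1) and the minimax theorem, some $y\in Y$ satisfies

$$-\langle y,c\rangle-R\|A^Ty\|>\theta-\sigma R>0.$$

Rescaling $y$ so that $\|y\|_1=1$ preserves this inequality. It gives the first part of (4.1) directly, and the second because $-\langle y,c\rangle\le\theta$. □

Restoration from a point $x$ now proceeds as follows. Set $\lambda=1$, and repeat the pass below until $x$ has moved at least once and meets a prescribed target.

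> Replace $\lambda$ by $\min[\lambda,\hat\theta(x)]$ and evaluate at $x'=x+\lambda d(x)/R(x)$. If $\hat\theta(x')\le\hat\theta(x)-\frac12\lambda$, move to $x'$. Otherwise halve $\lambda$.

From now on, the points $x'$ count as trial points in AS3.

**Algorithm 4.1** (input $x_0$, $\epsilon$, $\sigma$). Whenever $d(x)$ is computed and (4.3) fails, return $x$ as $(\epsilon,\sigma)$-infeasible.

- **Step 1.** If $\hat\theta(x_0)>1$, apply restoration with the target $\hat\theta\le1$. Call the resulting point $\bar x$, with $\bar x=x_0$ if no restoration is needed.
- **Step 2.** Apply Algorithm 2.1 to (4.2) from $\bar x$, with $\theta_{\rm up}=1$, $f_{\rm up}=f(\bar x)+1$ and $n_k=d(x_k)$. Use the restoration above, with acceptability as its target. Return the first iterate that is an $\epsilon$-KKT point of (1.1).

Checking (3.1) is a convex problem in $y$ and needs no further evaluation.

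**Lemma 4.2.** *Suppose that AS3 holds, that $4\hat e(\delta)\le\tau\le\delta\le1$ with $\tau>0$, and that all points with $\hat\theta\le\tau$ meet the target. Then restoration from a point $x$ with $\hat\theta(x)>\tau$ makes at most $6\hat\theta(x)/\tau$ evaluations and moves a total distance of at most $2\hat\theta(x)$.*

**Proof.** Consider a pass from a point $u$ at which (4.3) holds. We have $\hat\theta(u)>\tau$ and $\lambda\le R(u)$. Convexity gives $\hat\ell_u(\lambda d(u)/R(u))\le\hat\theta(u)-\lambda$. The pass therefore makes a move if $\frac12\tau\le\lambda\le\delta$, since then $\hat e(\delta)\le\frac12\lambda$. By induction, $\lambda$ is halved only when it exceeds $\delta$, and $\lambda\ge\frac12\tau$ throughout.

Each move reduces $\hat\theta$ by at least $\frac14\tau$, so there are at most $4\hat\theta(x)/\tau$ moves. There are at most $\log_2(2\hat\theta(x)/\tau)\le2\hat\theta(x)/\tau$ halvings. Finally, the length of a move is at most twice the reduction of $\hat\theta$ that it achieves. □

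**Theorem 4.3.** *Let AS2 and AS3 hold for Algorithm 4.1. There are positive constants $\kappa_5$ and $\kappa_6$, depending only on $\kappa_g$, $\kappa_H$ and the fixed parameters of Algorithm 2.1, with the following property. If*

$$0<\delta\le\kappa_5\epsilon\quad\text{and}\quad e(\delta)\le\kappa_5\sigma\epsilon\delta, \tag{4.4}$$

*then Algorithm 4.1 returns an $\epsilon$-KKT point or an $(\epsilon,\sigma)$-infeasible point after at most*

$$\frac{\kappa_6}{\epsilon\delta}\Big(1+f(x_0)-f_{\rm low}+\frac{\theta(x_0)}\sigma\Big) \tag{4.5}$$

*evaluations, including those made during restoration.*

**Proof.** In Step 2 we have $\hat\theta_k\le1$, so $R(x_k)=\hat\theta_k$. Until the algorithm returns, (4.3) therefore gives (2.2) for problem (4.2), with $\kappa_{\rm usc}=\delta_n=1$ and $\kappa_n=\Delta_{\max}$. The last sentence of the previous proof gives (2.5) with $\kappa_r=2$. The constants $\kappa_1,\dots,\kappa_4$ use the bound on $g$ but not the bound on the $a_i$. They are thus independent of $\sigma$ and $\epsilon$.

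Put $\hat\epsilon=\epsilon/\kappa$, where $\kappa=2+\Delta_{\max}(\kappa_H+\kappa_g)$. We first show that an $\hat\epsilon$-critical iteration for (4.2) yields an $\epsilon$-KKT point of (1.1). At such an iteration, $\theta_k\le\frac12\epsilon+\sigma\hat\epsilon^2\le\epsilon$ and $\|n_k\|\le\Delta_{\max}\hat\epsilon^2$.

Take the multipliers in (3.3) for (4.2) and divide them by $\sigma$. For each $i\in\mathcal E$, replace its two multipliers by their difference. The resulting $y$ satisfies $y_{\mathcal I}\ge0$,

$$\|g_k-A_k^Ty\|\le\hat\epsilon+\kappa_H\|n_k\|\le\epsilon\quad\text{and}\quad\sum_{i\in\mathcal I}y_i\big(\tfrac12\epsilon+[c_k+A_kn_k]_i\big)\le\hat\epsilon.$$

Each factor in parentheses is nonnegative. It is also at least $c_i(x_k)-\epsilon$, because $\kappa_g\|n_k\|\le\epsilon$. Hence (3.1) holds.

Now take $\kappa_5=\kappa_2/\kappa$. Then (4.4) makes $\delta$ admissible for $\hat\epsilon$ in problem (4.2), and (3.9) holds for $\hat e$ with $\tau=\kappa_a\kappa_1\gamma_0\hat\epsilon\delta$. By Lemma 4.2, Step 1 uses at most $6\theta(x_0)/(\sigma\tau)$ evaluations after the one at $x_0$, and $\|\bar x-x_0\|\le2\theta(x_0)/\sigma$. Lemma 3.2 then gives

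$$D=2+f(\bar x)-f_{\rm low}\le3+f(x_0)-f_{\rm low}+2(\kappa_g+1)\theta(x_0)/\sigma.$$

By Theorem 3.7(iii), Step 2 completes at most $\kappa_4D/(\hat\epsilon\delta)$ iterations. A compatible iteration costs one evaluation. At a restoration iteration, Lemma 3.5 shows that $\hat\theta_k\ge\hat\pi_k>\tau$ and that all points with $\hat\theta\le\tau$ are acceptable. Lemma 4.2 thus bounds the total cost of restoration in Step 2 by

$$\frac6\tau\Big(1+\sum_{k\in\mathcal U}\hat\theta_k\Big),$$

where the term 1 covers a last restoration interrupted by the failure of (4.3). By (3.4), this is at most a constant times $D/\tau$. Adding the three counts gives (4.5). □

For $\nu$-Hölder gradients with constant $L\ge1$, we may take $\delta=(\kappa_5\sigma\epsilon/L)^{1/\nu}$. The bound becomes

$$O\big((\sigma+\theta(x_0))\,(\sigma\epsilon)^{-(1+\nu)/\nu}\big). \tag{4.6}$$

For $\nu=1$, this is $O(\epsilon^{-2})$ for fixed $\sigma$ and $O(\epsilon^{-4})$ for $\sigma=\epsilon$. Both are one order below the bounds of Birgin et al. (2016) quoted in Section 1, although their norms and complementarity conditions differ from ours.

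To obtain an asymptotic result, we let the outcome of each run choose the next tolerances.

**Algorithm 4.2.** Start with $\epsilon=\sigma=1$. Call Algorithm 4.1 repeatedly, each time from the point last returned. Halve $\epsilon$ after a call that returns an $\epsilon$-KKT point, and halve $\sigma$ after any other call.

**Theorem 4.4.** *Let AS1–AS3 hold for Algorithm 4.2, with $X$ bounded. Then every call terminates, and one of the following holds.*

*(a) Infinitely many calls return approximate KKT points, and every limit point of these is feasible and critical for (1.1).*

*(b) Every limit point $x_*$ of the returned points is infeasible. Moreover, there are a $y\in Y$ and a limit $A_*$ of the matrices $A(x)$, along returned points tending to $x_*$, such that*

$$A_*^Ty=0\quad\text{and}\quad-\langle y,c(x_*)\rangle=\theta(x_*).$$

*If $c$ is continuously differentiable, this says that $x_*$ is first-order critical for $\theta$.*

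**Proof.** By AS1, (4.4) can be satisfied at every call, so every call terminates. If $\epsilon$ is halved infinitely often, (a) follows from the definition of a critical point and the continuity of $c$ (Lemma 3.2).

Otherwise $\epsilon$ is eventually constant and $\sigma\to0$. Along a subsequence converging to $x_*$, we may assume that the vectors $y$ in (4.1) and the matrices $A(x)$ converge. In the limit, $A_*^Ty=0$ and $-\langle y,c(x_*)\rangle\ge\max[\frac12\epsilon,\theta(x_*)]$. Since $-\langle y,c(x_*)\rangle\le\theta(x_*)$ by (2.1), we obtain (b). □

## 5 Optimality of the Evaluation Bound

We use the zero-chain and resisting-oracle technique of Carmon, Duchi, Hinder and Sidford (2020). For unconstrained problems, the exponent $(1+\nu)/\nu$ is already known to be optimal, even for randomized methods (Zhou, Liu and Suzuki, 2026). Our aim is the joint dependence on $\sigma$, $\epsilon$ and $\theta(x_0)$ in (4.6). We need a hard function whose gradient is also globally bounded, and we construct one directly.

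**Lemma 5.1.** *For each $\nu\in(0,1]$ there is a $C\ge1$ such that, whenever $T$ is a power of two, some continuously differentiable $h:\mathbb R^T\to\mathbb R$ has the following properties.*

*(a) $h(0)=0$, $h\ge-CT$, $\|\nabla h\|\le CT^{\nu/(1+\nu)}$, and $\nabla h$ is $\nu$-Hölder with constant $C$.*

*(b) If $m\ge0$ and $u_i=0$ for all $i>m$, then $\partial_ih(u)=0$ for all $i>m+1$.*

*(c) If $u_T=0$, then $\|\nabla h(u)\|>\frac12$.*

**Proof.** Constants in this proof depend only on $\nu$. It suffices to construct a function $P$ with $0\le P=O(T)$ and nonnegative partial derivatives, which satisfies (b), the gradient bounds in (a), and

(c′) if $u_T=0$ and $u_i\ge-1$ for all $i$, then $\partial_jP(u)\ge1$ for some $j$.

Indeed, let $u_-=\min[u,0]$ componentwise and put

$$h(u)=\sqrt{1+\|u_-\|^2}-1-P(u)+P(0).$$

The gradient of the square root is $u_-/\sqrt{1+\|u_-\|^2}$. It is bounded and Lipschitz continuous, and its $i$th component vanishes when $u_i=0$. This gives (a) and (b). Its components are nonpositive, like those of $-\nabla P$, and its norm exceeds $\frac12$ if some $u_i<-1$. Together with (c′), this gives (c).

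Fix a smooth nondecreasing $\Phi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $\Phi'\ge1$ on $[\frac15,\frac45]$. Let $\Psi(t)=5\Phi(t/5)$, so that $\Psi'\ge1$ on $[1,4]$.

For $\nu=1$, take $P(u)=\sum_{j=1}^T\Phi(u_{j-1})\Psi(u_j+2)$ with $u_0=1$, a variant of the function of Carmon et al. Its partial derivatives are bounded, its Hessian is tridiagonal with bounded entries, and (b) is immediate. The first $j$ with $u_j<1$ gives (c′).

For $\nu<1$, put $\omega_l=2^{l/(1+\nu)}$, $M_0=5$ and $M_l=2M_{l-1}+10\omega_l$. Then $M_l=O(2^l)$. Bisect $\{1,\dots,T\}$ repeatedly into blocks of consecutive indices, and say that a block of size $2^l$ has level $l$. For $J=\{j\}$, set $P_J=q_J=\Psi(u_j+2)$. For a block $J$ of level $l\ge1$, let $J'$ and $J''$ be its left and right halves, with last indices $p$ and $p'$. Define

$$w_J=\Phi(u_p/\omega_l-1),\qquad q_J=M_{l-1}w_J+\omega_l\Psi(u_p/\omega_l)+\omega_l\Psi(u_{p'}/\omega_l),$$

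$$P_J=(1-w_J)P_{J'}+w_JP_{J''}+q_J. \tag{5.1}$$

Let $P$ be the function of the whole index set. By induction, $0\le P_J\le M_l$. In the gradient of (5.1), the coefficient of $\nabla w_J$ is $M_{l-1}+P_{J''}-P_{J'}\ge0$. Hence every term of every partial derivative is nonnegative.

*Gradient bounds.* Write $P=\sum_lQ_l$, where $Q_l$ results from (5.1) when only the $q_J$ of level $l$ are kept. The derivatives of order $k=0,1,2$ of these $q_J$ are $O(2^l\omega_l^{-k})$. A convex combination at a level $i>l$ changes bounds $(N_0,N_1,N_2)$ on these three orders into

$$\big(N_0,\ \ N_1+O(N_0/\omega_i),\ \ N_2+O(N_1/\omega_i+N_0/\omega_i^2)\big).$$

Summing geometric series and using $2^l=\omega_l^{1+\nu}$, we obtain $\|\nabla Q_l\|=O(\omega_l^\nu)$ and $\|\nabla^2Q_l\|=O(\omega_l^{\nu-1})$. Thus $\|\nabla P\|=O(T^{\nu/(1+\nu)})$. At two points a distance $t$ apart, the gradients of $P$ differ by

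$$O\Big(\sum_{\omega_l\le t}\omega_l^\nu+t\sum_{\omega_l>t}\omega_l^{\nu-1}\Big)=O(t^\nu).$$

*Property (b).* Let $i>m+1$. Since $u_i=0$ and $\Phi'(-1)=\Psi'(0)=0$, only $P_{\{i\}}$ can contribute to $\partial_iP$. The smallest block $J$ containing $i-1$ and $i$ has $p=i-1$ and $i\in J''$. As $u_{i-1}=0$, we have $w_J=0$, so that contribution vanishes.

*Property (c′).* Descend from the whole index set, passing to $J'$ if $u_p\le\omega_l$ and to $J''$ if $u_p\ge2\omega_l$. Each block visited has weight one, so $\nabla P\ge\nabla P_J$ componentwise. If the descent stops with $\omega_l<u_p<2\omega_l$, then $\partial_pP\ge\Psi'(u_p/\omega_l)\ge1$.

Otherwise it reaches a block $\{j\}$. If $u_j\le2$, then $\partial_jP\ge\Psi'(u_j+2)\ge1$. If $u_j>2$, then $j\ne T$, and the descent made a last move to the left, from some level $l$. There $p=j$, so $\omega_1<u_j\le\omega_l$. Choose $1\le i<l$ with $\omega_i<u_j\le\omega_{i+1}\le2\omega_i$. The visited block of level $i$ has last index $j$, and therefore $\partial_jP\ge\Psi'(u_j/\omega_i)\ge1$. □

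In the next statement, a method sees the problem only through evaluations, and the point that it returns counts as one of them.

**Theorem 5.2.** *For each $\nu\in(0,1]$ there is a $\kappa_\nu>0$ with the following property. Let $0<\epsilon\le\sigma\le\frac12$ and $\theta_0\in[0,\frac12]$. For every deterministic method there is a problem with one equality constraint, in sufficiently many variables, such that*

- *$\nabla f$ and $\nabla c$ are bounded by 2 and are $\nu$-Hölder with constant 1;*
- *$f(x_0)-\inf f\le2$ and $\theta(x_0)=\theta_0$;*
- *no point is $(\epsilon,\sigma)$-infeasible;*
- *the method needs at least $\kappa_\nu(\sigma+\theta_0)(\sigma\epsilon)^{-(1+\nu)/\nu}$ evaluations to return an $\epsilon$-KKT point.*

**Proof.** Put $a=8\sigma\epsilon$, $\lambda=(Ca)^{1/\nu}$ and $T_*=(\sigma+\theta_0)\lambda^{-(1+\nu)}$. We show that $\frac12T_*$ evaluations are needed, which is the claim with $\kappa_\nu=\frac12(8C)^{-(1+\nu)/\nu}$. We may assume that $T_*\ge1$. Let $T$ be the largest power of two not exceeding $T_*$.

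For a $2T\times T$ matrix $B$ with orthonormal columns $b^1,\dots,b^T$, define $\tilde h(w)=a\lambda\,h(B^Tw/\lambda)$. By Lemma 5.1(a), $\nabla\tilde h$ is $\nu$-Hölder with constant 1, and

$$\tilde h\ge-\lambda^{1+\nu}T\ge-(\sigma+\theta_0),\qquad\|\nabla\tilde h\|\le(\lambda^{1+\nu}T)^{\nu/(1+\nu)}\le1.$$

Let $\varphi(0)=0$ and $\varphi'(t)=\min[1,\max(0,t+2)]$. In the variables $x=(w,t)$, with $x_0=0$, consider the problem

$$\text{minimize }\varphi(t)\quad\text{subject to}\quad2\sigma t-\theta_0-\tilde h(w)=0.$$

It has the first two properties. The third holds because $\|\nabla c\|\ge2\sigma$ everywhere.

At an $\epsilon$-KKT point, $|c|\le\epsilon\le\sigma$ implies $t\ge-1$, so $\varphi'(t)=1$. The multiplier then satisfies $|1-2\sigma y|\le\frac12$ and $|y|\,\|\nabla\tilde h(w)\|\le\epsilon$. Hence $\|\nabla\tilde h(w)\|\le4\sigma\epsilon=\frac12a$. By Lemma 5.1(c), this requires $\langle b^T,w\rangle\ne0$, where $b^T$ is the last column of $B$.

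We choose $B$ while the method runs. When its $j$th query $(w^j,t^j)$ arrives, with $j\le T$, we take a unit vector $b^j$ orthogonal to $b^1,\dots,b^{j-1}$ and to $w^1,\dots,w^j$. The components $j,\dots,T$ of $B^Tw^j$ then vanish. By Lemma 5.1(b), the answer to this query depends only on $b^1,\dots,b^j$, so all answers agree with the final matrix $B$. Each of $w^1,\dots,w^T$ is orthogonal to the last column of $B$. None of the first $T$ queries is therefore an $\epsilon$-KKT point, and $T\ge\frac12T_*$. □

These problems satisfy AS3 on the whole space, and the constants in Theorem 4.3 do not depend on the dimension. The bound (4.6) is therefore optimal in the stated range.

## 6 Conclusion and Perspectives

The area test of Gould and Toint can cycle because it measures a trial point against an outdated filter. Once this is corrected and the violation is charged linearly, the area bounds the sum of the violations at all filter updates. With the other changes in Algorithm 2.1, this gives convergence under a one-sided first-order error bound, and criticality of all limit points when restoration is local. Applied to relaxed constraints, the same method needs no constraint qualification. It attains the optimal deterministic evaluation bound for every Hölder exponent, in the range of Theorem 5.2.

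We have not studied the local rate of convergence, which was the original motivation for non-monotonicity, nor numerical performance. We also leave open whether (4.5) is optimal for $\sigma<\epsilon$ or for moduli of continuity that are not powers.
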